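# A Short Proof of the Limit Theorems for Marginal Integration with Mixing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chèze, Poggi and Portier proved almost sure convergence and a multivariate central limit theorem for a weighted marginal integration estimator, when the covariates are exponentially β-mixing and the noise is i.i.d. and independent of them. This paper gives a short proof of both results under their moment, smoothness, kernel and bandwidth conditions. As in their proof, the covariate density must be positive over the support of the weight and, for the central limit theorem, the limit variance must be finite. Mixing is used once, in an elementary inequality about the covariates alone. The covariates are then held fixed, which leaves a weighted sum of independent variables. The argument also shows that the central limit theorem holds conditionally on almost every covariate sequence, and that a finite noise variance is the only moment condition it needs.

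**Keywords:** Additive models; Kernel estimation; Marginal integration; β-mixing; Multivariate central limit theorem

**AMS subject classification:** 62G08, 62G20, 60F05

## 1. Introduction

We work with the regression model

$$Z_n=m(X_n,Y_n)+\varepsilon_n, \tag{1.1}$$

where $X_n\in\mathbb R$ and $Y_n\in\mathbb R^{d-1}$ are covariates and $\varepsilon_n$ is a noise. Given a weight function $w$, marginal integration estimates

$$S(x)=\mathbb E\,[w(Y)\,m(x,Y)]. \tag{1.2}$$

In the additive case $m(x,y)=f(x)+g(y)$, with $\mathbb E[w(Y)]=1$, this is $f(x)$ up to a constant.

The method goes back to (Tjøstheim and Auestad, 1994; Newey, 1994; Linton and Nielsen, 1995). Its variants differ in the measure against which a kernel estimator $\widehat m_n$ is integrated.

A known measure is used by (Linton and Nielsen, 1995) for independent data and by (Camlong-Viot et al., 2000) under mixing. (Debbarh and Maillot, 2008) treat continuous time by a big-block and small-block argument.

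The empirical measure is used by (Linton and Härdle, 1996; Fan et al., 1998) for independent data, and by (Masry and Tjøstheim, 1997; Cai and Masry, 2000) for autoregressive models.

A kernel estimator of the density of $Y$ is used by (Chèze, Poggi and Portier, 2003), cited below as CPP. Their estimator is

$$S_n(x)=\int w(y)\,\widehat m_n(x,y)\,\widehat p^{\,Y}_n(y)\,dy. \tag{1.3}$$

Their main result is Theorem B.1, which contains their Theorems 4.1 and 4.2. It states that $S_n(x)$ converges almost surely to $S(x)$ and is asymptotically normal at the one-dimensional rate, with independent limits at distinct points.

Their proof is, to our knowledge, the only earlier one for this estimator. It rests on five results for dependent variables: uniform rates for density estimators (Liebscher, 1996), a multivariate adaptation of uniform rates for regression estimators (Ango Nze and Portier, 1994), a law of the iterated logarithm (Rio, 1995), a covariance inequality (Davydov, 1970), and the central limit theorem for martingale arrays (Hall and Heyde, 1980).

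The proof given here uses none of the five. Its probabilistic tools are the Bernstein and Hoeffding inequalities and Lindeberg's theorem, all for independent variables. Call $(X_k,Y_k)_{k\ge1}$ the *design*. Three observations make the reduction possible.

- Every quantity that depends only on the design is controlled by averages of bounded functions. One crude inequality handles all of them, because the bandwidth conditions absorb its logarithmic loss.
- The noise appears only under an integral in $y$. No uniform bound on $\widehat m_n$, or on any other quantity containing the noise, is therefore needed.
- Once the design is fixed, the leading term is a weighted sum of independent variables, and distinct points $x$ use disjoint sets of these variables.

The individual devices are known. Treating the estimator as a weighted sum of responses is the usual approach for independent data, as in (Linton and Nielsen, 1995). Comparison of a β-mixing sequence with an independent one is classical (Eberlein, 1984; Yu, 1994), and the version by residue classes can be found in (Barrera, 2022, Lemma 2.1). The idea of linearizing the ratio, the function $H$ and the truncation levels in Appendix B follow CPP. The contribution is to combine these devices so that the five results above become unnecessary. The argument relies on the independence of noise and design, which CPP assume, so it does not cover autoregressive models.

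Section 2 gives the assumptions and the theorems. Appendix A proves the inequality for the design, and Appendix B proves the theorems.

## 2. Asymptotic results

Throughout, $s=d-1\ge1$, and $w:\mathbb R^s\to\mathbb R$ is measurable, bounded and compactly supported. The labels [M], [K] and [B] are those of CPP.

### 2.1. Model assumptions

In (1.1), the sequence $W_k=(X_k,Y_k)$ is strictly stationary and independent of the sequence $(\varepsilon_k)$. We write $p^{XY}$ and $p^Y$ for the densities of $W_1$ and $Y_1$, and fix an integer $\delta\ge2$.

**Assumptions [M].**

- [M1] $\mathbb E|Z|^\mu<\infty$ for some $\mu>4$.
- [M2] $m$ is $C^\delta$, and its derivatives of order $\delta$ are bounded.
- [M3] The β-mixing coefficients $\beta(L)$ of $(W_k)$ decay exponentially.
- [M4] $p^{XY}$ is $C^\delta$, and its derivatives of order $\delta$ are bounded.
- [M5] The $\varepsilon_k$ are i.i.d., centered, with finite variance $\sigma^2$.

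An alternative to [M1] is

- [M1bis] $\mathbb E\exp(a|Z|^b)<\infty$ for some $a,b>0$.

Two conditions concern the point $x$.

- [P1] $p^{XY}(x,y)>0$ for all $y$ in the support of $w$.
- [P2] $I(x)=\displaystyle\int\frac{(w(y)p^Y(y))^2}{p^{XY}(x,y)}\,dy<\infty$.

REMARK 2.1. Both conditions are implicit in CPP. The first is what their lower bound (A.5) on the denominator requires. The second says that the integral defining their limit variance exists.

### 2.2. The kernel-based estimators

For a kernel $K$ on $\mathbb R^j$, put $K_h(t)=h^{-j}K(t/h)$. The estimators in (1.3) are

$$\widehat p^{\,XY}_n(x,y)=\frac1n\sum_{k=1}^nK^{(1)}_{h_{1,n}}(X_k-x)K^{(2)}_{h_{2,n}}(Y_k-y),\qquad \widehat p^{\,Y}_n(y)=\frac1n\sum_{k=1}^nK^{(3)}_{h_{3,n}}(Y_k-y),$$

$$\widehat m_n(x,y)=\frac{1}{n\,\widehat p^{\,XY}_n(x,y)}\sum_{k=1}^nK^{(1)}_{h_{1,n}}(X_k-x)K^{(2)}_{h_{2,n}}(Y_k-y)\,Z_k .$$

We set $S_n(x)=0$ if $\widehat p^{\,XY}_n(x,\cdot)$ has a zero on the support of $w$. The proof shows that, almost surely, this happens only finitely often.

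**Assumptions [K].** The kernels $K^{(1)}$ on $\mathbb R$ and $K^{(2)},K^{(3)}$ on $\mathbb R^s$ are symmetric, Lipschitz and compactly supported, with integral 1. The moments of $K^{(1)}$ and $K^{(2)}$ of degrees $1,\dots,\delta-1$ vanish, and $K^{(3)}\ge0$.

The bandwidths are positive and tend to 0. From now on we write them $h_1,h_2,h_3$. The conditions of CPP are the following.

- [B1] $\log^2n=o(nh_1h_2^s)$ and $\log^2n=o(nh_3^s)$.
- [B2] $n^{4/\mu}\log^3n=O\big(nh_1h_2^s\log(h_1^{-1}h_2^{-s}n^{4/\mu})\big)$.
- [B2bis] The same as [B2], with $(\log n)^{2/b}$ in place of $n^{4/\mu}$ on both sides.
- [B3] $nh_1\,(h_1^{2\delta}+h_2^{2\delta}+h_3^4)\to0$.
- [B4] $h_2^{6\delta}=o(h_1)$ and $nh_1^{4/3}\to\infty$.
- [B5] $\log^4n=o(nh_1h_2^{2s})$ and $\log^4n=o(nh_2^sh_3^s)$.

In place of [B4] we need only

- [B4′] $h_2\log n\to0$.

REMARK 2.2. Under [B3], $h_1$ is bounded by a negative power of $n$. If [B4] also holds, so is $h_2$. Thus [B3] and [B4] imply [B4′].

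### 2.3. Convergence and asymptotic normality

THEOREM 2.1. *Suppose that [M2]–[M5], [K] and [B1] hold, together with either [M1] and [B2], or [M1bis] and [B2bis]. At every $x$ satisfying [P1],*

$$S_n(x)\xrightarrow[n\to\infty]{a.s.}S(x).$$

THEOREM 2.2. *Suppose that [M2]–[M5], [K], [B1], [B3], [B4′] and [B5] hold, and that $w$ is $C^2$. Let $x_1,\dots,x_J$ be distinct points satisfying [P1] and [P2], and put $v(x)=\sigma^2\|K^{(1)}\|_2^2\,I(x)$. Then*

$$\sqrt{nh_1}\,\big(S_n(x_j)-S(x_j)\big)_{1\le j\le J}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\Big(0,\ \operatorname{diag}\big(v(x_1),\dots,v(x_J)\big)\Big).$$

*The same convergence holds conditionally on the design, for almost every design.*

REMARK 2.3. By Remark 2.2, these theorems contain all three parts of Theorem B.1 of CPP. Their Theorems 4.1 and 4.2 are the case $m=f+g$, $\mathbb E[w(Y)]=1$, where $S(x)=f(x)+\mathbb E[w(Y)g(Y)]$. Theorem 2.2 does not require [M1] or [B2]. Neither theorem requires smoothness of $p^Y$, which CPP use in their estimate (A.9).

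## Appendix A.

This appendix contains the only use of mixing. For a function $F$ on $\mathbb R^d$, write

$$P_nF=\frac1n\sum_{k=1}^nF(W_k),\qquad PF=\mathbb E\,F(W_1),\qquad\text{and let}\quad\lambda_n=\frac{\log n}{\sqrt n}.$$

LEMMA A.1. *Suppose that [M3] holds. Let $\mathcal D\subset\mathbb R^s$ be compact, and let $F_y=F_{n,y}$, $y\in\mathcal D$, be nonrandom measurable functions. Suppose that, for some $B_n\ge1$, some fixed $r>0$ and all large $n$,*

$$\|F_y\|_\infty\le B_n,\qquad\|F_y-F_{y'}\|_\infty\le n^r|y-y'|.$$

*Then, almost surely and uniformly in $y\in\mathcal D$,*

$$P_nF_y-PF_y=O\Big(\lambda_n\sqrt{PF_y^2}+\lambda_n^2B_n\Big). \tag{A.1}$$

*In particular, if $\sup_yP|F_y|=O(1)$ and $\lambda_n^2B_n\to0$, then*

$$P_nF_y-PF_y=O\big(\lambda_n\sqrt{B_n}\big). \tag{A.2}$$

A single sequence of functions is covered by taking $F_y$ independent of $y$.

PROOF. Let $|F|\le B$ and let $L\le n$ be a positive integer. Bernstein's inequality (see Boucheron et al., 2013, Chapter 2) says that the mean of $N$ independent copies of $F(W_1)$ differs from $PF$ by more than $\sqrt{2L\,PF^2/N}+2BL/N$ with probability at most $2e^{-L}$.

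Split $\{1,\dots,n\}$ into its $L$ residue classes modulo $L$. Each class has size $N\ge n/(2L)$. By definition, $\beta(L)$ bounds the total variation distance between the joint law of $\big((W_j)_{j\le k},W_{k+L}\big)$ and the product of its two marginals. By induction, the variables in a class of size $N$ are within total variation distance $N\beta(L)$ of an i.i.d. sample. Since $P_nF$ is a convex combination of the class means,

$$\mathbb P\Big(|P_nF-PF|>2L\sqrt{PF^2/n}+4BL^2/n\Big)\le2Le^{-L}+n\beta(L). \tag{A.3}$$

Choose a net of $\mathcal D$ with mesh $n^{-r-1}$ and $O(n^{s(r+1)})$ points, and take $L=\lceil A\log n\rceil$. For $A$ large, the right side of (A.3) times the size of the net is summable in $n$. The Borel–Cantelli lemma gives (A.1) on the net. Moving $y$ to a nearest point of the net changes each of $P_nF_y$, $PF_y$ and $\sqrt{PF_y^2}$ by at most $1/n\le\lambda_n^2B_n$, so (A.1) holds on $\mathcal D$. Finally, (A.2) follows from $PF_y^2\le B_nP|F_y|$. ∎

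## Appendix B.

This appendix proves both theorems, after some preparation common to the two.

### B.1. Notations and estimates for the design

Fix $x$ satisfying [P1], and abbreviate

$$K_i=K^{(i)}_{h_i},\quad p=p^{XY}(x,\cdot),\quad\widehat p=\widehat p_n^{\,XY}(x,\cdot),\quad q=p^Y,\quad\widehat q=\widehat p^{\,Y}_n,\quad\bar q=K_3*q.$$

Both $\widehat q$ and $\bar q$ are probability densities. Let $\mathcal D$ be a compact neighbourhood of the support of $w$ on which $p>0$. All estimates in $y$ are uniform on $\mathcal D$. Put

$$M_n=\frac1{h_1h_2^s},\qquad\rho_n=\lambda_n\sqrt{M_n},\qquad\rho_n'=\lambda_nh_3^{-s/2},\qquad e_n=h_1^\delta+h_2^\delta .$$

Condition [B1] says that $\rho_n\to0$ and $\rho_n'\to0$. For $(u,t)\in\mathbb R\times\mathbb R^s$, define

$$\kappa_y(u,t)=K_1(u-x)K_2(t-y),\qquad\Delta_y(u,t)=\kappa_y(u,t)\,\big(m(u,t)-m(x,y)\big).$$

The kernels have compact support, $p^{XY}$ is locally bounded and $m$ is locally Lipschitz. Hence

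$$\|\kappa_y\|_\infty=O(M_n),\qquad P|\kappa_y|=O(1),\qquad|\Delta_y|\le C(h_1+h_2)|\kappa_y|. \tag{B.1}$$

Taylor's formula for $p^{XY}$ and $m\,p^{XY}$, with the vanishing moments in [K], gives

$$P\kappa_y=p(y)+O(e_n),\qquad P\Delta_y=O(e_n). \tag{B.2}$$

The families $\kappa_y$, $|\kappa_y|$, $\Delta_y$ and $(u,t)\mapsto K_3(t-y)$ satisfy the Lipschitz condition of Lemma A.1, because the kernels are Lipschitz and $1/h_i=O(n)$ by [B1]. For the first three, (A.2) gives almost surely

$$\widehat p(y)-p(y)=O(\rho_n+e_n),\qquad P_n|\kappa_y|=O(1),\qquad P_n\Delta_y=O(\rho_n+e_n). \tag{B.3}$$

The fourth has mean $\bar q(y)$ and second moment at most $Ch_3^{-s}\bar q(y)$. So (A.1) gives $\widehat q-\bar q=O(\rho_n'\sqrt{\bar q}+\rho_n'^{\,2})$. Since $\sqrt{\bar q}\le1+\bar q$, almost surely

$$\int_{\mathcal D}|\widehat q-\bar q|=O(\rho_n'). \tag{B.4}$$

By (B.3), $\widehat p$ is eventually bounded away from 0 on $\mathcal D$. The function $\widehat H=w\widehat q/\widehat p$, extended by 0, therefore satisfies $\|\widehat H\|_1=O(1)$. Substituting (1.1) in (1.3) gives the identity

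$$S_n(x)=P_n\phi+\int\widehat H(y)R(y)\,dy, \tag{B.5}$$

where

$$\phi(u,t)=\int K_3(t-y)\,w(y)\,m(x,y)\,dy,\qquad R(y)=P_n\Delta_y+\frac1n\sum_{k=1}^n\kappa_y(W_k)\,\varepsilon_k.$$

The function $\phi$ is bounded uniformly in $n$, so Lemma A.1 gives almost surely

$$P_n\phi=P\phi+O(\lambda_n). \tag{B.6}$$

*Fixing the design.* Lemma A.1 is applied twice more in Paragraph B.3, again to nonrandom functions. Discard these finitely many exceptional null sets and fix a design outside them. From now on $\mathbb P_\varepsilon$, $\mathbb E_\varepsilon$ and $o_P$ refer to the noise, whose law is unchanged by this conditioning. It suffices to prove both theorems for the fixed design. The unconditional statements then follow by Fubini's theorem and dominated convergence.

### B.2. Proof of Theorem 2.1

Since $\bar q\to q$ in $L^1$, we have $P\phi=\int w\,m(x,\cdot)\,\bar q\to S(x)$. By (B.3), (B.5) and (B.6),

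$$S_n(x)=S(x)+o(1)+\sum_{k=1}^na_{nk}\varepsilon_k,\qquad a_{nk}=\frac1n\int\widehat H(y)\kappa_y(W_k)\,dy.$$

From $\|\widehat H\|_1=O(1)$, (B.1) and (B.3), we get $\sum_k|a_{nk}|=O(1)$ and $\max_k|a_{nk}|=O(M_n/n)$. Hence $\sum_ka_{nk}^2=O(M_n/n)$.

Let $u_n=n^{2/\mu}$ under [M1], and $u_n=C(\log n)^{1/b}$ with $C$ large under [M1bis]. By independence and Fubini's theorem, the moment condition on $Z$ holds for $z+\varepsilon_1$, for some real $z$. Markov's inequality then gives $\mathbb P_\varepsilon(|\varepsilon_n|>u_n)=O(n^{-2})$. As $u_n$ increases to infinity, almost surely $\max_{k\le n}|\varepsilon_k|\le u_n$ for large $n$.

We may thus replace $\varepsilon_k$ by $\varepsilon_{nk}=\varepsilon_k\mathbf 1_{\{|\varepsilon_k|\le u_n\}}$. The mean of the resulting sum tends to 0, because $\mathbb E_\varepsilon\varepsilon_{n1}\to0$ and $\sum_k|a_{nk}|=O(1)$.

The logarithm on the right side of [B2] or [B2bis] is $O(\log n)$, so $u_n^2M_n/n=O(\log^{-2}n)$. For every $\eta>0$, the inequality of (Hoeffding, 1963) for independent bounded variables gives

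$$\mathbb P_\varepsilon\Big(\Big|\sum_ka_{nk}(\varepsilon_{nk}-\mathbb E_\varepsilon\varepsilon_{nk})\Big|>\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2u_n^2\sum_ka_{nk}^2}\Big)\le2e^{-c\eta^2\log^2n}$$

for some $c>0$ and all large $n$. This is summable, and the Borel–Cantelli lemma ends the proof. ∎

### B.3. Proof of Theorem 2.2

Let $\tau_n=(nh_1)^{-1/2}$. Conditions [B3], [B4′] and [B5] give

$$(h_1+h_2)\log n\to0,\qquad\lambda_n+e_n+h_3^2+\rho_n^2+\rho_n\rho_n'=o(\tau_n). \tag{B.7}$$

In particular $e_n=O(\rho_n)$, since $\tau_n=O(\rho_n)$, and $\rho_nh_3\le\rho_n^2+h_3^2=o(\tau_n)$.

*Replacement of $\widehat H$ by a nonrandom function.* The function $\theta=w/p$, extended by 0, is Lipschitz. Put $H=\theta q$ and $H_n=K_3*H$. Then $H\in L^1\cap L^2$ by [P1] and [P2], and $H_n$ is supported in $\mathcal D$ for large $n$. Write

$$\widehat H-H_n=w\widehat q\,\Big(\frac1{\widehat p}-\frac1p\Big)+\theta\,(\widehat q-\bar q)+\big(\theta\bar q-K_3*(\theta q)\big).$$

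The last term equals $\int K_3(y-t)(\theta(y)-\theta(t))q(t)\,dt$, so its modulus is at most $Ch_3\bar q(y)$. With (B.3) and (B.4), this gives

$$\|\widehat H-H_n\|_1=O(\rho_n+\rho_n'+h_3).$$

Also, by (B.1) and (B.3),

$$\mathbb E_\varepsilon|R(y)|\le|P_n\Delta_y|+\sigma\sqrt{P_n\kappa_y^2/n}=O(\rho_n).$$

Multiplying the two bounds shows that $\mathbb E_\varepsilon\big|\int(\widehat H-H_n)R\,\big|=o(\tau_n)$. Thus (B.5) becomes

$$S_n(x)=P_n\phi+P_n\psi+\frac1n\sum_{k=1}^n\gamma(W_k)\,\varepsilon_k+o_P(\tau_n), \tag{B.8}$$

with the nonrandom functions $\psi=\int H_n(y)\Delta_y\,dy$ and $\gamma=\int H_n(y)\kappa_y\,dy$.

By (B.1), we have $|\gamma|\le\Gamma$ and $|\psi|\le C(h_1+h_2)\Gamma$, where $\Gamma(u,t)=|K_1(u-x)|\,(|K_2|*|H_n|)(t)$. The sequence $H_n$ is bounded in $L^1$ and in $L^2$. Young's convolution inequality and the local boundedness of $p^{XY}$ therefore give

$$\|\Gamma\|_\infty=O(M_n),\qquad P\Gamma^2=O(1/h_1). \tag{B.9}$$

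*Study of the design terms.* The function $w\,m(x,\cdot)$ is $C^2$ with compact support, and $K^{(3)}$ is symmetric. So $\phi(u,t)=w(t)m(x,t)+O(h_3^2)$ uniformly, and (B.6) gives

$$P_n\phi-S(x)=O(h_3^2+\lambda_n)=o(\tau_n).$$

By (B.2), $P\psi=O(e_n)$. Then (A.1) and (B.9) give

$$P_n\psi=O\big(e_n+\tau_n(h_1+h_2)\log n+\rho_n^2\big)=o(\tau_n).$$

Consequently,

$$\sqrt{nh_1}\,\big(S_n(x)-S(x)\big)=\sum_{k=1}^n\alpha_{nk}\,\varepsilon_k+o_P(1),\qquad\alpha_{nk}=\sqrt{h_1/n}\;\gamma(W_k). \tag{B.10}$$

*Study of the noise term.* We have $\gamma(u,t)=K_1(u-x)\,(K_2*K_3*H)(t)$. Since $K_2$ and $K_3$ are approximate identities, $K_2*K_3*H\to H$ in $L^2$, with supports eventually in $\mathcal D$. By the continuity of $p^{XY}$,

$$P(h_1\gamma^2)=\iint K^{(1)}(z)^2\,(K_2*K_3*H)(t)^2\,p^{XY}(x+h_1z,t)\,dz\,dt\longrightarrow\|K^{(1)}\|_2^2\int H^2p,$$

and $\int H^2p=I(x)$. By (B.9), $h_1\gamma^2$ is bounded by $B_n=C/(h_1h_2^{2s})$, and $\lambda_n^2B_n\to0$ by [B5]. So (A.2) applies, and

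$$\sum_k\alpha_{nk}^2=P_n(h_1\gamma^2)\to\|K^{(1)}\|_2^2\,I(x),\qquad\alpha_n^*:=\max_k|\alpha_{nk}|\le\sqrt{B_n/n}\to0.$$

The variance of $\sum_k\alpha_{nk}\varepsilon_k$ thus tends to $v(x)$. Lindeberg's condition holds because, for every $\eta>0$,

$$\sum_k\mathbb E_\varepsilon\big[\alpha_{nk}^2\varepsilon_k^2\,\mathbf 1_{\{|\alpha_{nk}\varepsilon_k|>\eta\}}\big]\le\Big(\sum_k\alpha_{nk}^2\Big)\,\mathbb E_\varepsilon\big[\varepsilon_1^2\,\mathbf 1_{\{\alpha_n^*|\varepsilon_1|>\eta\}}\big]\to0.$$

Hence (B.10) converges in law to $\mathcal N(0,v(x))$.

*Joint convergence.* The weight $\alpha_{nk}$ attached to $x$ vanishes unless $|X_k-x|\le Ch_1$. For large $n$, the sums in (B.10) attached to $x_1,\dots,x_J$ therefore involve disjoint sets of noise variables. With the design fixed they are independent, and the joint limit follows. ∎

## References

Ango Nze, P. and Portier, B. (1994). Estimation of the density and the regression functions of an absolutely regular stationary process. *Pub. Inst. Stat. Univ. Paris*, **38**, 59-87.

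Barrera, D. (2022). Confidence intervals for nonparametric regression. arXiv:2203.10643.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, Z. and Masry, E. (2000). Nonparametric estimation of additive nonlinear ARX time series: local linear fitting and projections. *Econometric Theory*, **16**, 465-501.

Camlong-Viot, C., Sarda, P. and Vieu, P. (2000). Additive time series: the kernel integration method. *Math. Meth. Stat.*, **9**, 358-375.

Chèze, N., Poggi, J.-M. and Portier, B. (2003). Partial and recombined estimators for nonlinear additive models. *Stat. Inference Stoch. Process.*, **6**, 155-197.

Davydov, Y. A. (1970). The invariance principle for stationary processes. *Theory Prob. Appl.*, **15**, 487-498.

Debbarh, M. and Maillot, B. (2008). Asymptotic normality of the additive regression components for continuous time processes. *C. R. Acad. Sci. Paris*, Ser. I, **346**, 901-906.

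Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Stat. Prob. Letters*, **2**, 291-293.

Fan, J., Härdle, W. and Mammen, E. (1998). Direct estimation of low-dimensional components in additive models. *Ann. of Stat.*, **26**, 943-971.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.*, **58**, 13-30.

Liebscher, E. (1996). Strong convergence of sums of α-mixing random variables with applications to density estimation. *Stoch. Proc. Appl.*, **65**, 69-80.

Linton, O. B. and Härdle, W. (1996). Estimation of additive regression models with known links. *Biometrika*, **83**, 529-540.

Linton, O. B. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika*, **82**, 93-100.

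Masry, E. and Tjøstheim, D. (1997). Additive nonlinear ARX time series and projection estimates. *Econometric Theory*, **13**, 214-252.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory*, **10**, 233-253.

Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences. *Ann. of Prob.*, **23**, 1188-1203.

Tjøstheim, D. and Auestad, B. (1994). Nonparametric identification of nonlinear time series: projections. *J. Am. Stat. Assoc.*, **89**, 1398-1409.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. of Prob.*, **22**, 94-116.
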